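\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cl}[1]{Cl_{#1}(\mathbb R)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the spectral theorems over Clifford algebras with at most one nilpotent generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Gutin's spectral theorems for the Clifford algebras $\cl{p,q,0}$ and $\cl{p,q,1}$, where the involution inverts each invertible generator and sends the nilpotent generator $\delta$ to $\pm\delta$. Every self-adjoint matrix is unitarily diagonalisable, except over $\cl{0,0,1}$ and $\cl{0,1,1}$ with $\delta^*=-\delta$, where explicit $2\times2$ blocks are also needed. The proof consists of one orthogonal projection and two uses of Hunt's trace-maximisation argument, which we include. It needs no classification of Clifford algebras, no induction, and no previously known matrix decomposition, not even the real spectral theorem. We also recover the uniqueness of the spectrum over $\cl{1,0,1}$.
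\end{abstract}

\section{Introduction}

This paper gives a single short argument for the spectral theorems of Gutin \cite[Section 10]{gutin}. With the involutions defined in section \ref{definitions}, these say the following about a self-adjoint matrix $H$:
\begin{itemize}
  \item Over $\cl{p,q,0}$, it is unitarily diagonalisable (theorem \ref{nondegenerate}).
  \item Over $\cl{p,q,1}$, it is unitarily diagonalisable if $\delta^*=\delta$, or $p\geq1$, or $q\geq2$ (theorem \ref{main}).
  \item Over $\cl{0,0,1}$ and $\cl{0,1,1}$ with $\delta^*=-\delta$, it is unitarily similar to a direct sum of blocks $(\lambda)$ and $\left(\begin{smallmatrix}\lambda&-\mu\delta\\ \mu\delta&\lambda\end{smallmatrix}\right)$, with $\lambda\in\R$ and $\mu>0$ (theorem \ref{exceptional}).
\end{itemize}
Their interest, as Gutin observed, is that they contain the Singular Value Decomposition (SVD), the Takagi decomposition and the skew-Takagi decomposition. A few slips in the original wording are corrected in section \ref{wording}.

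The only earlier argument for the whole family that we know of is the one in \cite{gutin}. It first establishes those three decompositions and a quaternionic one, then treats several small algebras separately, drawing on the dual-number spectral theorems of \cite{dual}. Finally it uses the classification of Clifford algebras to split each theorem into seven cases. Qi and Luo treat the dual complex numbers and the dual quaternions \cite{qiluo-complex,qiluo-quaternion}, again by reduction to a classical decomposition. Gutin's thesis \cite{thesis} returns to the subject with a parity-equivariant spectral theorem (Section 4.9) and an account of this kind of reduction (Section 6.4). We have seen only part of the thesis, and claim no priority for the use of parity. For SVDs over $\cl{p,q,0}$ and other semisimple $*$-algebras, see \cite{ginzberg,hoyos}.

Our plan is to make $H$ commute with a real diagonal matrix. The Takagi decomposition shows how this works. Let $M$ be complex-symmetric, let $N=\diag(1,\dotsc,n)$, and choose a unitary $U$ for which $D=UMU^T$ maximises $\Re\tr(ND)$. The first-order condition is $N\overline D=DN$. Together with its complex conjugate, it gives $N^2D=N\overline DN=DN^2$. So $D$ is diagonal.

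Maximising in this way is an idea of Hunt \cite{hunt}, and its use with a diagonal matrix $N$ is familiar from Brockett \cite{brockett}. It is also known that the classical decompositions share a Lie-theoretic origin \cite{edelman,malvetti}. What we add is a way to handle both parts of $H$ over every $\cl{p,q,1}$: we test the infinitesimal part against an ``odd'' matrix $Z$, and \emph{afterwards} test the standard part against $Z^2$. Apart from one $2\times2$ calculation, the signature and the involution then matter only when writing down $Z$. Since we never pass to an eigenspace or its orthogonal complement, zero divisors cause no trouble.

The proof occupies sections \ref{setup}, \ref{method} and \ref{general}. Section \ref{svd}, which the proof does not use, recovers the sharper results of \cite[Section 7]{gutin} for $\cl{1,0,1}$.

\subsection{Preliminary definitions}\label{definitions}

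The real algebra $\cl{p,q,0}$ has anticommuting generators $g_1,\dotsc,g_{p+q}$, of which the first $p$ square to $1$ and the rest to $-1$. The products of distinct generators in increasing order, called \emph{monomials}, form a basis. The involution $*$ is the $\R$-linear, product-reversing map with $g_k^*=g_k^{-1}$.

The algebra $\cl{p,q,1}$ has one more generator $\delta$, which anticommutes with every $g_k$ and squares to $0$. For $s\in\{1,-1\}$, the involution $*_s$ extends $*$ by sending $\delta$ to $s\delta$. We write it as $*$ when $s$ is understood.

For matrices, $(M^*)_{jk}=(M_{kj})^*$. A square matrix is \emph{self-adjoint} if $M^*=M$ and \emph{unitary} if $M^*=M^{-1}$. The matrices $UMU^*$ with $U$ unitary are \emph{unitarily similar} to $M$. Throughout, matrices are $n\times n$ unless we say otherwise, $[M,K]=MK-KM$, and $N=\diag(1,2,\dotsc,n)$.

\section{Introducing an invertible generator in place of $\delta$}\label{setup}

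Fix $p,q,s$ and write $\mathcal A=\cl{p,q,0}$. Let $\mathcal B=\mathcal A+\mathcal Ae$ be the Clifford algebra with one more anticommuting generator $e$, where
\[ e^2=s,\qquad e^*=e^{-1}=se. \]

\begin{definition}
A $\mathcal B$-matrix is \emph{even} if its entries lie in $\mathcal A$, and \emph{odd} if they lie in $\mathcal Ae$.
\end{definition}

This parity counts only $e$, so each $g_k$ is even. Parities add under multiplication and are preserved by $*$.

Adjoin to $\mathcal B$ a central self-adjoint element $\eps$ with $\eps^2=0$. Then $\eps e$ anticommutes with each $g_k$, squares to $0$, and has adjoint $s\eps e$. Hence $a+b\delta\mapsto a+\eps be$ (for $a,b\in\mathcal A$) is an injective $*$-homomorphism, and we identify $\delta$ with $\eps e$. The $(\cl{p,q,1},*_s)$-matrices are now exactly the expressions
\[ X+\eps Y,\qquad X\text{ even},\quad Y\text{ odd}. \]
Such a matrix is self-adjoint precisely when $X$ and $Y$ are. This substitution is a contraction in the manner of \cite{inonu}. For $\cl{1,0,1}$ it is essentially the ``unpack'' map of \cite{gutin}.

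The gain is that $\mathcal B$-matrices are ordinary real matrices. Declare the monomials of $\mathcal B$ orthonormal. Left multiplication by a generator $g$ permutes them up to sign, so its transpose is left multiplication by $g^{-1}=g^*$. The action on columns in $\mathcal B^n$ therefore identifies $M_n(\mathcal B)$ with an algebra of real matrices in which $*$ is the transpose. We write $\tr$ for the trace of these real matrices, and use the inner product $\langle K,L\rangle=\tr(K^*L)$.

\section{The trace-maximisation method for making matrices commute}\label{method}

The following is Hunt's argument \cite{hunt}, put in the form we need.

\begin{lemma}\label{hunt}
Let $\mathcal S$ be a real subalgebra of $M_n(\mathcal B)$ which contains $I$ and is closed under $*$. Let $P,Q\in M_n(\mathcal B)$ be self-adjoint, and suppose that $[P,UQU^*]\in\mathcal S$ for every unitary $U\in\mathcal S$. Then $[P,UQU^*]=0$ for some unitary $U\in\mathcal S$.
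\end{lemma}
\begin{proof}
The unitaries in $\mathcal S$ form a closed subgroup of an orthogonal group, so one of them, $U$, maximises $\tr(PUQU^*)$. Put $Q'=UQU^*$ and $K=[P,Q']$. Since $K\in\mathcal S$ and $K^*=-K$, the matrix $\exp(tK)U$ is a unitary in $\mathcal S$ for all real $t$. By maximality,
\[
0=\frac{d}{dt}\Big|_{t=0}\tr\bigl(P\exp(tK)\,Q'\exp(-tK)\bigr)=\tr\bigl((Q'P-PQ')K\bigr)=\tr(K^*K).
\]
So $K=0$.
\end{proof}

\begin{proposition}\label{key}
Let $Z\in M_n(\mathcal B)$ be odd and self-adjoint. Every self-adjoint $(\cl{p,q,1},*_s)$-matrix is unitarily similar to a matrix $X+\eps Y$ with
\[ [X,Y]=0,\qquad [Z,Y]=0,\qquad [Z^2,X]=0. \]
In particular, $X+\eps Y$ commutes with $Z^2$.
\end{proposition}
\begin{proof}
We apply three unitary similarities, calling the current matrix $X+\eps Y$ each time.

\textbf{Making $Y$ commute with $X$.} The operator $K\mapsto[X,K]$ on the space of odd matrices is symmetric, because $\tr([X,K]^*L)=\tr(K^*[X,L])$. Its kernel is therefore the orthogonal complement of its image, and we can write
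\[ Y=Y_0+[X,K],\qquad Y_0,K\text{ odd},\quad [X,Y_0]=0. \]
Taking adjoints shows that $(Y_0^*,-K^*)$ serves as well as $(Y_0,K)$. By averaging the two, we may assume $Y_0^*=Y_0$ and $K^*=-K$. Then $I+\eps K$ is a unitary $(\cl{p,q,1},*_s)$-matrix, and
\[ (I+\eps K)(X+\eps Y)(I-\eps K)=X+\eps Y_0. \]

\textbf{Making $Y$ commute with $Z$.} Apply lemma \ref{hunt} to $P=Z$ and $Q=Y$, with $\mathcal S$ the algebra of even matrices. The hypothesis holds because a commutator of two odd matrices is even. Conjugating $X+\eps Y$ by the resulting unitary gives $[Z,Y]=0$ and keeps $[X,Y]=0$.

\textbf{Making $X$ commute with $Z^2$.} Apply lemma \ref{hunt} to $P=Z^2$ and $Q=X$, with $\mathcal S$ the algebra of even matrices commuting with $Y$. This algebra is closed under $*$ because $Y^*=Y$. It contains $X$ and $Z^2$ by the first two steps, so the hypothesis holds. Conjugating by the resulting unitary gives $[Z^2,X]=0$, keeps $[X,Y]=0$, and leaves $Y$ unchanged.
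\end{proof}

We will always choose $Z$ so that $Z^2$ is real and diagonal. The reason is that, for real $d_1,\dotsc,d_n$, the commutator $[\diag(d_1,\dotsc,d_n),M]$ has entries $(d_j-d_k)M_{jk}$. Thus
\begin{equation}\label{diagonal}
[\diag(d_1,\dotsc,d_n),M]=0\quad\Longrightarrow\quad M_{jk}=0\text{ whenever }d_j\neq d_k.
\end{equation}

\begin{remark}
The first of the three steps is standard first-order perturbation theory. The matrix $I+\eps K$ is a coordinate-free version of the block matrices in \cite{dual,qiluo-complex,qiluo-quaternion} and \cite[Sections 8 and 9]{gutin}.
\end{remark}

\section{Recovering the spectrum over the ``SVD $*$-algebra''}\label{svd}

As a first application we obtain Theorems 7.1 and 7.2 and Corollary 7.2 of \cite{gutin}. Identify $\cl{1,0,0}$ with $\R\oplus\R$ by $g_1=(1,-1)$.

\begin{theorem}\label{svd-theorem}
Every self-adjoint $(\cl{1,0,1},*_1)$-matrix $H$ is unitarily similar to a diagonal matrix whose entries are of the form $\lambda+\mu\delta$ (with $\lambda\in\R$ and $\mu>0$) or $(l,r)\in\R\oplus\R$. The multiset $C$ of entries of the first kind, the multiset $L$ of the numbers $l$, and the multiset $R$ of the numbers $r$ are determined by $H$. The same holds for $*_{-1}$, with $g_1\delta$ in place of $\delta$.
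\end{theorem}
\begin{proof}
The map fixing $g_1$ and sending $\delta$ to $g_1\delta$ is an isomorphism between the two $*$-algebras, so assume $s=1$.

\textbf{Existence.} Take $Z=Ne$ in proposition \ref{key}. Since $Z^2=N^2$, the resulting matrix $X+\eps Y$ is diagonal by \eqref{diagonal}. Its entries are self-adjoint, so they have the form $(l,r)+\mu\delta$ with $\mu$ real. The relation $[X,Y]=0$ says that $\mu(l-r)=0$. Conjugating an entry by $g_1$ changes the sign of $\mu$, so we can make $\mu\geq0$.

\textbf{Uniqueness.} Let a unitary $U+\eps V$ carry one such diagonal matrix $X+\eps Y$ to another, $X'+\eps Y'$. Then $U$ is an even unitary. Expanding $(U+\eps V)(X+\eps Y)=(X'+\eps Y')(U+\eps V)$ gives
\[ X'=UXU^*,\qquad UYU^*-Y'=[X',VU^*]. \]
As $[X,Y]=[X',Y']=0$, the matrix $UYU^*-Y'$ lies in both the kernel and the image of the symmetric operator $K\mapsto[X',K]$. It is therefore zero, and $U$ conjugates the pair $X,Y$ to the pair $X',Y'$.

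Now identify $\mathcal B$ with $M_2(\R)$ by $(l,r)\mapsto\diag(l,r)$ and $e\mapsto\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. An entry of the first kind contributes the joint eigenvalues $(\lambda,\pm\mu)$ to the pair $X,Y$. One of the second kind contributes $(l,0)$ and $(r,0)$. So $C$ is determined. Finally, $X$ and $U$ are pairs of real matrices, and $U$ conjugates each component of $X$ separately. Removing the numbers $\lambda$ coming from $C$ from the spectra of the two components leaves $L$ and $R$ respectively.
\end{proof}

\section{Proving the spectral theorems for $\cl{p,q,0}$ and $\cl{p,q,1}$}\label{general}

\begin{theorem}\label{nondegenerate}
Every self-adjoint $(\cl{p,q,0},*)$-matrix $H$ is unitarily similar to a diagonal matrix $D$. Given any $*$-isomorphism of $\cl{p,q,0}$ with a direct sum of algebras $M_m(\mathbb F)$ under conjugate-transpose, where $\mathbb F\in\{\R,\mathbb C,\mathbb H\}$, we can choose $D$ to be real and diagonal in each summand $M_{nm}(\mathbb F)$ of $M_n(\mathcal A)$.
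\end{theorem}
\begin{proof}
Apply lemma \ref{hunt} with $\mathcal S=M_n(\mathcal A)$, $P=N$ and $Q=H$, and use \eqref{diagonal}. For the second claim, let $P$ instead be $\diag(1,\dotsc,nm)$ in each summand, and note that the self-adjoint elements of $\mathbb F$ are real.
\end{proof}

\begin{theorem}\label{main}
Suppose that $s=1$, or $p\geq1$, or $q\geq2$. Then every self-adjoint $(\cl{p,q,1},*_s)$-matrix is unitarily similar to a diagonal matrix.
\end{theorem}
\begin{proof}
Put
\[
w=\begin{cases}
e&\text{if }s=1,\\
g_1e&\text{if }s=-1\text{ and }p\geq1,\\
g_1g_2e&\text{if }s=-1,\ p=0\text{ and }q\geq2.
\end{cases}
\]
Then $w$ is odd. Its square is $e^2$, $-g_1^2e^2$ or $-g_1^2g_2^2e^2$ respectively, which is $1$ in each case. As $w$ is a monomial, $w^*=w^{-1}=w$. Proposition \ref{key} with $Z=Nw$ gives a unitarily similar matrix which commutes with $Z^2=N^2$. It is diagonal by \eqref{diagonal}.
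\end{proof}

Only two $*$-algebras remain. For these, a $2\times2$ matrix plays the part of $w$.

\begin{theorem}\label{exceptional}
Over $(\cl{0,0,1},*_{-1})$ and $(\cl{0,1,1},*_{-1})$, every self-adjoint matrix is unitarily similar to a direct sum of blocks
\[ (\lambda)\qquad\text{and}\qquad\begin{pmatrix}\lambda&-\mu\delta\\ \mu\delta&\lambda\end{pmatrix},\qquad\lambda\in\R,\quad\mu>0. \]
\end{theorem}
\begin{proof}
Here $\mathcal A$ is $\R$ or $\mathbb C$, with $ez=\overline ze$ for $z\in\mathcal A$. So $(Me)^*=-M^Te$ for any $\mathcal A$-matrix $M$, and $Me$ is self-adjoint exactly when $M$ is skew-symmetric. Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and
\[ Z=(J\oplus2J\oplus\dotsb\oplus\lfloor n/2\rfloor J)\,e, \]
with a last block $(0)$ appended if $n$ is odd. Then $Z^2=I_2\oplus4I_2\oplus\dotsb$, with the same last block. By proposition \ref{key} and \eqref{diagonal}, our matrix is unitarily similar to a direct sum of self-adjoint blocks $X+\eps Y$ of size at most $2$, each with $[X,Y]=0$.

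A block with $Y=0$ is unitarily similar to a real diagonal matrix by theorem \ref{nondegenerate}. Any other block has size $2$ and $Y=zJe$ with $0\neq z\in\mathcal A$. Write $X=\left(\begin{smallmatrix}a&b\\ \overline b&d\end{smallmatrix}\right)$ with $a,d$ real. Then $[X,Y]=0$ reads
\[ 0=XJ-J\overline X=\begin{pmatrix}2b&d-a\\ d-a&-2\overline b\end{pmatrix}, \]
so $X=aI_2$. Conjugation by $U=\diag(\overline z/|z|,1)$ fixes $X$ and sends $Y$ to $zUJU^Te=|z|Je$. The block is now $aI_2+|z|J\delta$.
\end{proof}

The $2\times2$ blocks cannot be unitarily diagonalised. Self-adjoint diagonal matrices over these two $*$-algebras are real, whereas subtracting $\lambda I_2$ from such a block leaves a nonzero nilpotent.

\begin{remark}
No classical decomposition has been used, so the reductions in \cite[Section 4]{gutin} now yield proofs of them. The SVD of a real square matrix $M$ comes from $(M,M^T)\delta$ over $(\cl{1,0,1},*_1)$. The Takagi and skew-Takagi decompositions of a complex matrix with $M^T=sM$ come from $M\delta$ over $(\cl{0,1,1},*_s)$.
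\end{remark}

\subsection{Remark about the original statements}\label{wording}

Theorem \ref{nondegenerate} is Proposition 10.1 of \cite{gutin}, and theorems \ref{main} and \ref{exceptional} together are its Propositions 10.2 and 10.3. Our wording differs at three points where the literal statement fails.
\begin{itemize}
  \item Proposition 10.1 calls $D$ real. This has to be read in a matrix model, as in theorem \ref{nondegenerate}, since $(g_1)$ over $\cl{1,0,0}$ is not similar to a real scalar.
  \item The first item of Proposition 10.3 asks for positive $\lambda$, which $H=(-1)$ rules out. It also allows blocks $(\mu\delta)$, which are not self-adjoint and never occur.
  \item The second item of Proposition 10.3, for $(p,q)=(1,0)$, lists no block similar to the self-adjoint matrix $(1+g_1\delta)$. The correct list is that of theorem \ref{svd-theorem}, which agrees with Corollary 7.2 of \cite{gutin}.
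\end{itemize}

Avoiding the case analysis also bypasses two gaps in it. The quaternionic Proposition 6.4 of \cite{gutin} fails for the $1\times1$ matrix $(i)$. And the case $\mathbb H\oplus\mathbb H$ is treated there with $\delta$ central, although in $\cl{0,3,1}$ every element of $\mathcal A\delta$ anticommutes with $g_1g_2g_3$, so that $\delta$ exchanges the two summands.

\end{document}
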